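# Rare Patterns and Hot Hands from Costly Bayesian Inference of High-Order Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

An observer who pays a cost for believing in an unpredictable world exaggerates the bias of a coin, and finds a bias in a fair coin only if the cost is strong. We ask what this observer believes when it allows each outcome to depend on the preceding $m$ outcomes. We answer in the limit of many observations, for large $m$ and for cost strengths up to $e^m$. For any finite Markov source with positive transition probabilities, an exponentially weak cost suffices to concentrate the inferred process on the *least* likely patterns of the source. For a coin, we determine the threshold sharply and show that the belief jumps there to a "hot hand" for the rarer side, with an explicit limiting profile that does not depend on the cost. For a fair coin above the threshold, the observer alternates between two such beliefs according to an arcsine law, and with high probability favors the side that has produced *fewer* long streaks.

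## 1 Introduction

People who watch a random sequence often report streaks and patterns that are not there [1]. A theory of these errors should say why a pattern is perceived, and also which of the many available patterns is chosen.

Prat-Carrabin, Meyniel, Tsodyks and Azeredo da Silveira [2] proposed that biases arise when Bayesian updating is traded off against a cognitive cost. Their *unpredictability cost* penalizes the entropy of the inferred environment. Their model subject treats coin flips as independent, and under this cost it underestimates the probability of the rarer side. With a fair coin, it keeps a false belief only when the strength of the cost exceeds $1$, and it then favors the side that has come up more often. Subsequent work extended the model to subjects who infer Markov chains of small order, and compared it with human predictions [3].

Here, we let the subject entertain long patterns, and we ask which one the cost selects. This is a non-convex problem in exponentially many variables, because the entropy of a Markov chain depends on its own stationary distribution. To our knowledge, its minimizers have not been determined.

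We find that a long context overturns the three conclusions just recalled. For large order $m$, the critical cost is exponentially small. Above it, and for strengths up to $e^m$, the subject believes that the rarer side of a biased coin makes up almost all outcomes in the long run. With a fair coin, it tends to believe in the kind of streak that it has seen less often.

## 2 Results

### 2.1 Costly Bayesian inference of a Markov chain

The *source*, $P$, is a stationary Markov chain of order $r\ge0$ on a finite alphabet with at least two letters. All its transition probabilities are positive. We write $\mu(w)$ for the probability of a word $w$ under the source.

A *context* is a word of length $m\ge\max(r,1)$. A *belief*, $q$, assigns positive transition probabilities $q(x|w)$ to each context. It has a stationary distribution, $\pi_q$, on contexts, and an entropy rate
$$h(q)=\sum_w\pi_q(w)\,H\big(q(\cdot|w)\big),$$
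where $H$ is the Shannon entropy in nats.

As in Ref. [2], after each observation the subject chooses the distribution over beliefs that minimizes the Kullback–Leibler divergence to the Bayesian update, plus $\lambda$ times the expected entropy. This multiplies the Bayesian update by $e^{-\lambda h(q)}$. Starting from a uniform prior and an initial context, the posterior after $N$ observations is
$$\hat P_N(q)\propto e^{-N\lambda h(q)}\prod_{w,x}q(x|w)^{n_{wx}},\tag{1}$$
where $n_{wx}$ counts the occurrences of $x$ after $w$. As $N\to\infty$, it concentrates almost surely on the global minimizers of
$$F(q)=D(P\|q)+\lambda h(q),\qquad D(P\|q)=\sum_w\mu(w)\,D_{KL}\big(P(\cdot|w)\,\|\,q(\cdot|w)\big).\tag{2}$$
We call these the *limiting beliefs*. In all our results, the limit $N\to\infty$ is taken before $m\to\infty$. Proofs are given in Methods.

### 2.2 Inference of patterns under an unpredictability cost

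The divergence rate $D(P\|q)$ measures the subject's error on sequences that actually occur. The reverse rate,
$$D(q\|P)=\sum_w\pi_q(w)\,D_{KL}\big(q(\cdot|w)\,\|\,P(\cdot|w)\big),$$
measures its error on the sequences that it expects.

Let $a\in(0,1)$ be the smallest geometric mean of the transition probabilities of $P$ along a periodic sequence. We call a periodic sequence that attains it a *least likely pattern*. Every belief satisfies $D(q\|P)\le\ln(1/a)$. We set
$$b=1-a,\qquad \kappa=b\,a^m.$$
A sequence of beliefs, indexed by $m$, is *accurate* if
$$\max_{w,x}|q(x|w)-P(x|w)|\to0\quad\text{and}\quad\sum_w|\pi_q(w)-\mu(w)|\to0.$$

**Theorem 1.** *Fix the source. Let $m\to\infty$, let $\lambda\ge0$ depend on $m$, and let $q$ be any limiting belief.*

*(i) There is a constant $c_0>0$, depending only on the source, such that $q$ is accurate if $\lambda\le c_0m\kappa$.*

*(ii) If $\lambda/(m\kappa)\to\infty$ and $\lambda\le e^m$, then*
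$$D(P\|q)=O(m\kappa),\qquad h(q)\to0,\qquad D(q\|P)\to\ln(1/a).$$
*If the least likely pattern is unique up to shifts, the stationary process defined by $q$ converges in law to this pattern, with a uniformly random phase.*

Part (ii) covers every fixed $\lambda>0$. The subject then predicts the data almost optimally, while its belief is asymptotically as far from the truth, in the reverse direction, as a belief can be. For example, if a symmetric binary source repeats its last outcome with probability $0.6$, the inferred process converges to strict alternation.

The intuition is as follows. The subject can remove almost all the entropy by declaring one pattern nearly impossible to leave. The data contradict this declaration only when the pattern occurs, so the rarest pattern is the cheapest.

### 2.3 The case of a coin: a sharp threshold and a hot hand

Let the source be a coin that shows heads, written $1$, with probability $a\le1/2$. This agrees with the definition of $a$ above. We write $q_w=q(1|w)$, and $H(a)$ for the entropy of one flip.

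**Theorem 2.** *Fix $a\in(0,1/2]$. For all large $m$ there is a threshold*
$$\lambda_m=\frac{\kappa}{H(a)}\left[\ln\frac1\kappa+\ln\ln\frac1\kappa+2-\ln4-\frac{H(a)}{b}+o(1)\right]\tag{3}$$
*with the following properties. The asymptotics, as $m\to\infty$, are uniform in $\lambda$.*

*(i) If $0\le\lambda<\lambda_m$, every limiting belief is accurate.*

*(ii) If $\lambda_m<\lambda\le e^m$, there is exactly one limiting belief when $a<1/2$. When $a=1/2$ there are exactly two, related by exchanging heads and tails. The limiting belief, or one of the two, satisfies*
$$1-\pi_q(1^m)\sim\frac{\kappa}{\lambda H(a)}=O(1/m),\qquad 1-q_{1^m}\sim\frac{2\kappa^2}{\lambda H(a)}.\tag{4}$$
*Moreover, uniformly over $1\le k\le m$ and over the contexts $w$ that end in exactly $m-k$ heads,*
$$q_w=\frac{a+a^k}{1+a^k}+o(1).\tag{5}$$

The transition is thus discontinuous: the inferred long-run frequency of heads jumps from about $a$ to about $1$.

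The subject is free to use all $2^m$ contexts, yet in the limit its prediction depends only on the length of the current streak. The profile (5) increases with that length and does not involve $\lambda$. For a fair coin, the predicted probabilities of heads after $m-3$, $m-2$, $m-1$ and $m$ heads tend to
$$5/9,\qquad 3/5,\qquad 2/3,\qquad 1.$$

### 2.4 The case of a fair coin: believing in the streak seen less often

With a fair coin, fluctuations in the data decide between the two limiting beliefs. We say that the subject *favors heads* at time $N$ if $\hat P_N$ gives probability greater than $1/2$ to the set $\{q:\pi_q(1^m)>\pi_q(0^m)\}$. The count $n_{1^m0}$ is the number of completed streaks of at least $m$ heads, and $n_{0^m1}$ is the same count for tails.

**Theorem 3.** *Let $a=1/2$, let $m$ be sufficiently large, and let $\lambda_m<\lambda\le e^m$.*

*(i) Almost surely, the posterior does not converge. The fraction of the first $N$ flips at which the subject favors heads converges in law to the arcsine distribution.*

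*(ii) As $N\to\infty$, the probability of the event*
$$\{\text{the subject favors heads if and only if }n_{1^m0}<n_{0^m1}\}$$
*tends to a limit equal to $1-O(m^{-1/2})$, uniformly in $\lambda$.*

The slow switching found in Ref. [2] therefore persists at exponentially weaker costs. It is now driven by a different random walk, in which each completed long streak of heads counts against heads.

## 3 Discussion

### 3.1 Summary

For a positive Markov source and a long context, the unpredictability cost acts through the rarest patterns, and it does so from a strength of order $ma^m$. For a coin, and for strengths up to $e^m$, we have determined the threshold, the limiting beliefs above it, and their fluctuations in the fair case.

### 3.2 Costly inference vs. entropic priors and miscalibration

The factor $e^{-N\lambda h}$ is a form of Brand's entropic prior [4], with a weight that grows with the sample. Such priors were introduced to extract structure from data. Theorem 1 shows that, with this weight and with the entropy computed under the model's own stationary distribution, the extracted structure can be the one that the data support least.

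Braverman et al. [5] showed that a small prediction loss need not control the entropy rate of the sequences that a model generates. Our results concern the optimal way to lower that rate within Markov chains: they give its price, identify the optimizer, and exclude all competitors. A static relative appears in the theory of optimal beliefs, where an investor overweights a single, possibly unlikely, state [6]. Least likely patterns are standard objects in ergodic optimization [7].

### 3.3 Costly inference and human behavior

It has been argued that streaks are psychologically special because they have long waiting times [8, 9]. Waiting times are not built into the present model, but they appear in its solution. The influence of a context on the inferred stationary distribution is controlled by Conway's overlap numbers (Lemma 3), whose diagonal values are the mean waiting times of words [10, 11]. This singles out streaks for a fair coin, although all words of a given length are then equally probable.

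Our results are asymptotic. We give no explicit value of $m$ from which they hold, and no bound on the number of observations needed. The distortions in Eq. (5) are appreciable only after streaks of length close to $m$. Whether human subjects show them is an empirical question.

## 4 Methods

### 4.1 Notation and basic estimates

Throughout, $m$ is large. Unless stated otherwise, the positive constants $c,C$ depend only on the source. An *edge* is a word $\omega=wx$ of length $m+1$, whose first and last $m$ letters are denoted by $\omega^-$ and $\omega^+$. With $\mathbb E$ the expectation under the source, we set
$$\nabla f(\omega)=f(\omega^+)-f(\omega^-),\qquad \|f\|^2=\mathbb Ef^2/\kappa,\qquad \eta=m\sqrt\kappa.$$

Positivity of $P$ gives $\mu(vw)\asymp\mu(v)\mu(w)$ for all words. In the graph with vertices the words of length $r$ and edges the words of length $r+1$, a path splits into simple cycles and a bounded remainder. Hence $a$ is attained on a simple cycle, and $\mu(w)\ge ca^{|w|}$. The windows of a least likely pattern satisfy $\mu(w)\asymp a^{|w|}$. In particular, $\max|f|\le C\|f\|$ for functions of contexts or of edges.

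The law of $r+1$ consecutive letters of a stationary process is a mixture of uniform laws on simple cycles. The mean of $-\ln P(x|w)$ under any stationary process is therefore at most $\ln(1/a)$. This gives $D(q\|P)\le\ln(1/a)$.

The concentration of the posterior is the usual Laplace argument (cf. [12]). Almost surely, $-1/N$ times the logarithm of the right side of (1) converges to $F+h(P)$, uniformly on compact sets. It is uniformly large near the boundary, because eventually $n_\omega\ge N\mu(\omega)/2$ for every $\omega$. The function $F$ also diverges at the boundary, so minimizers exist.

**Lemma 1.** *If $f$ is a function of contexts with $\mathbb Ef=0$, then $\mathbb Ef^2\le C\eta^2\|\nabla f\|^2$ and $\max|f|\le C\|\nabla f\|$.*

*Proof.* We use a path argument, as in Ref. [13]. Let $W_k$ be the context at time $k$, and $\omega_k$ the edge from $W_k$ to $W_{k+1}$. The law of $(W_0,W_m)$ is comparable to $\mu\otimes\mu$, so
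$$\mathbb Ef^2\le C\,\mathbb E\big(f(W_m)-f(W_0)\big)^2\le Cm^2\,\mathbb E(\nabla f)^2.$$

Given $W_0=v$ and $k<m$, the edge $\omega_k$ begins with the last $m-k$ letters of $v$, and its density with respect to $\mu$ is at most $Ca^{k-m}$. By Cauchy–Schwarz, every function $f_1$ of edges satisfies
$$\sum_{k=0}^{m-1}\mathbb E\big[|f_1(\omega_k)|\,\big|\,W_0=v\big]\le C\sum_k a^{k/2}\|f_1\|\le C\|f_1\|.\tag{6}$$
Take $f_1=\nabla f$, and use $|\mathbb E[f(W_m)|W_0=v]|\le C(\mathbb Ef^2)^{1/2}$. ∎

For a belief $q$, let $d_w=D_{KL}(P(\cdot|w)\|q(\cdot|w))$ and $L=D(P\|q)/\kappa$. Define $g$ and $Z$ by
$$\pi_q=\mu e^g/Z,\qquad \mathbb Eg=0.$$
Then $\ln Z=D_{KL}(\mu\|\pi_q)$ and $h(q)=\mathbb E[e^gH(q(\cdot|w))]/Z$.

**Lemma 2.** *Every belief satisfies*
$$\max|g|\le C(1+L),\qquad \mathbb Eg^2\le C\eta^2(1+L)^2,\qquad 1\le Z\le1+C\eta^2(1+L)^2e^{\max g}.$$
*For every set $B$ of contexts with $\mu(B)\le4\kappa$,*
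$$\mathbb E\big[e^gH(q(\cdot|w));\,w\notin B\big]\ge h(P)\,e^{-C\eta(1+L)}.\tag{7}$$

*Proof.* Put $\ell(wx)=\ln[q(x|w)/P(x|w)]$ and $\ell^*=\ell-\nabla g$. Normalization of $q$ and stationarity of $\pi_q$ read
$$\mathbb E[e^{\ell}\mid\omega^-]=1,\qquad \mathbb E[e^{\ell^*}\mid\omega^+]=1.\tag{8}$$
Let $\psi(x)=e^x-1-x$. Since $\mathbb E\nabla g=0$,
$$\mathbb E\psi(\ell)=\mathbb E\psi(\ell^*)=-\mathbb E\ell=\kappa L.\tag{9}$$
Each edge has probability at least $c\kappa$, so $\psi(\ell)$ and $\psi(\ell^*)$ are at most $CL$ everywhere. The elementary inequality $|x|\le\psi(x)+\sqrt{2\psi(x)}$ now gives
$$\|\nabla g\|\le\|\ell\|+\|\ell^*\|\le C(1+L).$$
Lemma 1 yields the first two bounds. The third follows from $1+g\le e^g\le1+g+\frac12g^2e^{\max g}$.

For (7), we first note that
$$\ln\frac{H(q(\cdot|w))}{H(P(\cdot|w))}\ge-C\big(\sqrt{d_w}+d_w\big).$$
For small $d_w$ this follows from Pinsker's inequality. Otherwise it follows from $H(q(\cdot|w))\ge c\min_xq(x|w)\ge ce^{-Cd_w}$.

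Now apply Jensen's inequality with weights proportional to $\mu(w)H(P(\cdot|w))$, for $w\notin B$. The logarithm of the left side of (7) is at least
$$\ln h(P)-C\big(\kappa+\mathbb E|g|+\sqrt{\kappa L}+\kappa L\big),$$
which proves (7). ∎

By Lemma 2 and Pinsker's inequality, **beliefs with $L\to0$ are accurate**.

### 4.2 General sources: proof of Theorem 1

(i) Since $F(q)\le F(P)$, we have
$$L\le(\lambda/\kappa)\big(h(P)-h(q)\big)\le c_0h(P)m.$$
If $c_0$ is small, Lemma 2 gives $Z\le1+O(\kappa^{1/2})$, and then $h(q)\ge h(P)-O(\kappa^{1/3})$. The first inequality now gives $L\to0$.

(ii) Let $S$ be the set of contexts that occur in a fixed least likely pattern. Its size is bounded, and each of its elements determines the next letter of the pattern. Define a trial belief, equal to $P$ outside $S$. On $S$, multiply the probabilities of the letters that break the pattern by $\epsilon=\kappa^2e^{-m}$, and give the remaining mass to the letter that continues it. The divergence term in (2) is at most $\mu(S)\ln(1/\epsilon)=O(m\kappa)$.

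From any context outside $S$, this chain reaches $S$ within $m$ steps with probability at least $c\kappa$. Excursions from $S$ thus have mean length $O(m/\kappa)$, and they start at a rate at most $\epsilon$. The entropy rate is therefore
$$O\big(\epsilon m/\kappa+\epsilon\ln(1/\epsilon)\big)=O(m\kappa e^{-m}).$$
Hence $\min F=O(m\kappa)$, and a limiting belief has $L=O(m)$ and $h(q)=O(m\kappa/\lambda)\to0$.

By (7), $Z\to\infty$, so that $\pi_q\{g\le1\}\le e/Z\to0$. If $g(w)>1$, then $\mu(w)\le\mathbb Eg^2\le Cm^4\kappa$. Together with $\mu(w)\ge c\kappa$, this gives
$$-\frac1m\sum_w\pi_q(w)\ln\mu(w)\to\ln(1/a).$$
By stationarity, the left side equals $D(q\|P)+h(q)+O(1/m)$. This proves the limit of $D(q\|P)$.

Any weak limit of the inferred processes gives mean $\ln(1/a)$ to $-\ln P(x|w)$. All the simple cycles in its decomposition are therefore least likely. If there is only one such cycle, the limit is the corresponding periodic process. ∎

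### 4.3 Coins: why streaks are selected

From now on the source is a coin. Let $u=1^m$. Let $U=\{u\}$ if $a<1/2$, and $U=\{1^m,0^m\}$ if $a=1/2$.

**Lemma 3.** *There is a constant $\rho\in(0,1)$ such that every belief that agrees with $P$ on $U$ satisfies*
$$\max g\le\rho L+C,\qquad Z\le1+C\eta^2e^{\rho L}.$$

*Proof.* The contexts $W_0$ and $W_m$ are independent, so
$$g(v)=\sum_{k<m}\mathbb E\big[\ell^*(\omega_k)-\ell(\omega_k)\,\big|\,W_0=v\big].$$
Since $\ell^*\le\sqrt{2\psi(\ell^*)}$, Eqs. (6) and (9) bound the contribution of $\ell^*$ by $C\sqrt L$. The contribution of $-\ell$ is $\sum_wG(v,w)\mu(w)d_w$, where $G$ is Conway's overlap number,
$$G(v,w)=\sum_{j=1}^m\frac{\mathbf 1\{\text{the last $j$ letters of $v$ are the first $j$ letters of $w$}\}}{\mu(\text{first $j$ letters of }w)}.$$

The $j$th term of $\kappa G$ is at most $ba^{m-j}$, and these bounds sum to less than $1$. Only contexts $w\notin U$ contribute, and for them the bound improves:

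- If $a<1/2$, then $\mu(w)\ge ba^{m-1}$. The term $j=m$ is at most $a$, and the others sum to at most $a$. Thus $\kappa G\le2a$.
- If $a=1/2$, the terms $j=m$ and $j=m-1$ can both be nonzero only if $w$ is constant. Thus $\kappa G\le3/4$.

In both cases, $\max g\le\rho_0L+C\sqrt L$ for some $\rho_0<1$. Choose $\rho\in(\rho_0,1)$ and apply Lemma 2. ∎

### 4.4 Coins: the hot-hand profile

Let $p(s)=(a+s)/(1+s)$. Define $q^\circ$ by $q^\circ_u=a$, and $q^\circ_w=p(a^k)$ if $w$ ends in exactly $m-k$ heads, $1\le k\le m$. For each $k$, these contexts have total probability $\kappa a^{-k}$. Since $p(a^k)-a=O(a^k)$, both $L(q^\circ)$ and $\|q^\circ-a\|$ are bounded.

**Lemma 4.** *Fix $M$. Uniformly over beliefs with $q_u=a$ and $L\le M$,*
$$L-g(u)\ge1-\ln4+\tfrac18\|q-q^\circ\|^2-O_M(\eta).$$
*For $q=q^\circ$, we have $L-g(u)=1-\ln4+O(\eta)$ and $g(u)=\ln2+O(\eta)$.*

*Proof.* Let $X_1,\dots,X_{m-1}$ be independent flips of the coin, and put $w_k=X_{k-1}\cdots X_1\,0\,1^{m-k}$. Write $d$ for the divergence between Bernoulli laws.

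Since $q_u=a$, stationarity at $u$ gives $e^{g(u)}=e^{g(w_1)}q_{w_1}/a$. Applying (8) successively at $w_1,\dots,w_{m-1}$, we obtain the first of the identities
$$e^{g(u)}=\mathbb E\Big[e^{g(w_m)}\prod_{k=1}^m\frac{q_{w_k}}a\Big],\qquad L=\sum_{k=1}^ma^{-k}\,\mathbb E\,d(a\|q_{w_k}).\tag{10}$$
The second groups the contexts by their final streak.

Let $\nu$ be the law of the flips tilted by the integrand in the first identity, and let $K$ be its relative entropy with respect to the original law. Let $R_k$ be the density of its marginal on $(X_1,\dots,X_{k-1})$, with $R_1=1$. Then
$$g(u)=\mathbb E_\nu g(w_m)+\sum_k\mathbb E\big[R_k\ln(q_{w_k}/a)\big]-K.$$
By Lemma 2, $g$ is bounded and $\mathbb E|g(w_m)|=O_M(\eta)$. The Gibbs variational inequality therefore gives
$$\mathbb E_\nu g(w_m)\le\tfrac14K+\tfrac14\ln\mathbb Ee^{4g(w_m)}\le\tfrac14K+O_M(\eta).$$

For $s\ge0$ and $0<t<1$, direct calculation shows that
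$$d(a\|t)-s\ln\frac ta=-\varphi(s)+(1+s)\,d(p(s)\|t),\tag{11}$$
where $\varphi(s)=(a+s)\ln(1+s/a)-(1+s)\ln(1+s)$. Take $s=a^kR_k$ and use Pinsker's inequality:
$$L-g(u)\ge\tfrac34K-\sum_ka^{-k}\,\mathbb E\varphi(a^kR_k)+2\Sigma-O_M(\eta),\tag{12}$$
where $\Sigma=\sum_ka^{-k}\,\mathbb E\big(q_{w_k}-p(a^kR_k)\big)^2$.

If every $R_k$ equals $1$, the sum in (12) telescopes. With $\chi(s)=(1+s)\ln(1+s)/s$,
$$\sum_{k=1}^ma^{-k}\varphi(a^k)=\sum_{k=1}^m\big[\chi(a^{k-1})-\chi(a^k)\big]=\ln4-1+O(a^m).\tag{13}$$
In general, $\varphi''\le b/a$ and $\mathbb ER_k=1$. The sum in (12) thus exceeds (13) by at most $bV/(2a)$, where $V=\sum_ka^k\operatorname{Var}R_k$.

To bound $V$, let $\theta_j=\nu(X_j=1\mid X_1,\dots,X_{j-1})$. The densities $R_j$ form a martingale, and $R_j\le a^{1-j}$. Hence
$$\mathbb E(R_{j+1}-R_j)^2=\frac{\mathbb E[R_j^2(\theta_j-a)^2]}{ab}\le\frac{a^{-j}}{b}\,\mathbb E_\nu(\theta_j-a)^2.$$
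By orthogonality of the increments, Pinsker's inequality and the chain rule for $K$,
$$V\le\sum_j\frac{a^{j+1}}b\,\mathbb E(R_{j+1}-R_j)^2\le\frac a{b^2}\sum_j\mathbb E_\nu(\theta_j-a)^2\le\frac{aK}{2b^2}.$$
As $b\ge1/2$, we have $bV/(2a)\le K/2$ and $V\le K$. The right side of (12) is therefore at least $1-\ln4+K/4+2\Sigma-O_M(\eta)$. Since $|p'|\le1$, we also have $\|q-q^\circ\|^2\le2\Sigma+2V$. This proves the inequality.

For $q^\circ$, the product in (10) is deterministic and equals
$$\prod_{k=1}^m\frac{1+a^{k-1}}{1+a^k}=\frac2{1+a^m}.$$
This gives $g(u)$. Eqs. (11) and (13), with $s=a^k$, then give $L-g(u)$. ∎

### 4.5 Coins: the two phases and the threshold

Put $\mathcal F=F/\kappa$ and $\Lambda=\lambda H(a)/\kappa$. All estimates below are uniform in $\lambda\le e^m$.

**Separating the streak contexts.** Given $q$ and $B\subseteq U$, let $\bar q$ be the belief obtained by resetting $q$ to $P$ on $B$. Barred quantities refer to $\bar q$. For $v\in B$, let $\epsilon_v$ be the probability, under $q$, of leaving $v$.

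The context $v$ has one loop and one exit. Changing its exit probability from $b$ to $\epsilon_v$ only multiplies its unnormalized stationary weight by $b/\epsilon_v$. Thus $\pi_q$ is proportional to $\mu e^{\bar g}$ outside $B$, and to $T_v=\kappa e^{\bar g(v)}/\epsilon_v$ on $B$. It follows that
$$\mathcal F(q)=\bar L+\sum_{v\in B}\beta(\epsilon_v)+\Lambda\,\frac{\alpha+\sum_vT_vH(\epsilon_v)/H(a)}{\zeta+\sum_vT_v},\tag{14}$$
where
$$\alpha=\frac{\mathbb E[e^{\bar g}H(q_w);\,w\notin B]}{H(a)},\qquad \zeta=\mathbb E[e^{\bar g};\,w\notin B],$$
$$\beta(\epsilon)=\frac{d(b\|\epsilon)}b=\ln\frac1\epsilon-\frac{H(a)}b-\frac ab\ln(1-\epsilon)\ge0.$$

**Local expansion.** Take $B=\{u\}$, write $T_u=\Lambda e^\tau$, and use $(\bar q,\tau)$ as coordinates. Suppose that $\bar L$ and $|\tau|$ are bounded and that $\Lambda\ge\sqrt m$.

By Lemma 2 and Pinsker's inequality, $\bar g$ is bounded and $\alpha,\zeta=1+O(\eta)$. Also $\epsilon_u=\kappa e^{\bar g(u)-\tau}/\Lambda$, so that $\ln(1/\epsilon_u)\asymp m$ and $T_uH(\epsilon_u)=O(m\kappa)$. Eq. (14) becomes
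$$\mathcal F=\Phi(\Lambda)+\big[\bar L-\bar g(u)-1+\ln4\big]+\big[\tau+e^{-\tau}-1\big]+o(1),\tag{15}$$
where
$$\Phi(\Lambda)=\ln(\Lambda/\kappa)+2-\ln4-H(a)/b.$$
Testing the belief $P$, and the point $(q^\circ,0)$, we obtain
$$\min\mathcal F\le\Lambda,\qquad\text{and}\qquad\min\mathcal F\le\Phi(\Lambda)+o(1)\ \text{ if }\Lambda\ge\sqrt m.\tag{16}$$
In particular, $\min\mathcal F=O(m)$.

**Classifying the minimizers.** Let $q$ be a limiting belief, and now take $B=U$. Put
$$Y=\zeta+\sum_vT_v,\qquad \sigma=\rho\bar L+\sum_v\beta(\epsilon_v).$$
Lemma 3 gives
$$\zeta\le1+Cm^2\kappa e^{\rho\bar L},\qquad T_v\le C\kappa e^{\rho\bar L+\beta(\epsilon_v)},\qquad Y-1\le Cm^2\kappa e^{\sigma}.\tag{17}$$
Since $\bar L=O(m)$, Eq. (7) gives $\alpha\ge1-m^{-2}$. Hence
$$\mathcal F(q)\ge(1-\rho)\bar L+\sigma+(1-m^{-2})\Lambda/Y.\tag{18}$$

*Type 1: $Y\le1+m^{-2}$.* Then $\mathcal F\ge L+(1-2m^{-2})\Lambda$. By (16), $\Lambda=O(m)$, $L=O(1/m)$, and $\mathcal F=\Lambda+o(1)$. The belief is accurate, and $h(q)\to H(a)$.

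*Type 2: $Y>1+m^{-2}$.* Then $Y-1\ge Y/(2m^2)$, and (17) gives $\sigma\ge\ln(Y/\kappa)-O(\ln m)$. In particular $\Lambda\ge\mathcal F\ge cm$. With $y=\Lambda/Y$, a comparison of (18) with (16) yields
$$(1-\rho)\bar L+(y/2-\ln y)\le C\ln m.$$
Both terms are nonnegative, so $\bar L$ and $y$ are $O(\ln m)$. Therefore $\zeta\le1+o(1)$, while $Y\to\infty$. After exchanging heads and tails if necessary in the fair case, we have $T_u\ge Y/4$.

The middle bound in (17) now gives the sharper estimate $\rho\bar L+\beta(\epsilon_u)\ge\ln(Y/\kappa)-C$. Repeating the comparison, we find
$$(1-\rho)\bar L+\sum_{v\in U\setminus\{u\}}\beta(\epsilon_v)+(y/2-\ln y)\le C.$$
Thus the contexts other than $u$ contribute a bounded amount to $L$, and $\kappa/\epsilon_u\asymp Y\asymp\Lambda$. These are the conditions of the local expansion, to whose coordinates we return.

By (15), (16) and Lemma 4, both brackets in (15) tend to zero, and
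$$\|\bar q-q^\circ\|\to0,\qquad\tau\to0,\qquad\mathcal F=\Phi(\Lambda)+o(1).\tag{19}$$
The first limit implies (5). By Cauchy–Schwarz it also implies $\bar L-L(q^\circ)\to0$, so $\bar g(u)\to\ln2$ by Lemma 4. Consequently
$$\epsilon_u\sim2\kappa/\Lambda,\qquad 1-\pi_q(u)\sim1/\Lambda,\qquad h(q)\sim H(a)/\Lambda\to0,$$
which proves (4).

**The threshold.** Let $q_1,q_2$ be minimizers at strengths $\lambda_1<\lambda_2$. Adding their two optimality inequalities gives $h(q_1)\ge h(q_2)$. Hence a single value $\lambda_m$ separates the two types.

The corresponding $\Lambda_m$ lies between $cm$ and $Cm$. Just below it, (16) gives $\Lambda\le\Phi(\Lambda)+o(1)$. Just above it, (16) and (19) give $\Phi(\Lambda)\le\Lambda+o(1)$. Thus $\Lambda_m=\Phi(\Lambda_m)+o(1)$. This implies $\Lambda_m\sim\ln(1/\kappa)$, and substituting back gives (3).

### 4.6 Coins: uniqueness of the limiting belief

To finish the proof of Theorem 2, we show that only one minimizer satisfies (19). We also show that its Hessian is positive definite.

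Equip the coordinates $(\bar q,\tau)$ with the norm $(\|\cdot\|^2+\tau^2)^{1/2}$, and work in a ball of small fixed radius around $(q^\circ,0)$. There, $\bar q$ is bounded away from $0$ and $1$, and $\bar L$ and $\bar g$ are bounded. We drop the bars. We claim that the third derivative of $\mathcal F$ along any unit direction is bounded, uniformly in $m$.

Let $\xi$ be the $q$-component of the direction, and let a superscript $(j)$ denote the $j$th derivative. Then $|\ell^{(j)}|\le C|\xi(\omega^-)|^j$ for $j=1,2,3$. Let $\tilde{\mathbb E}$ refer to the stationary law of the edges under the belief. This law is $\mu(\omega)e^{g(\omega^+)+\ell^*(\omega)}/Z$, which is comparable to $\mu$.

Differentiating the second identity in (8) gives
$$\tilde{\mathbb E}\big[\ell^{(j)}-\nabla g^{(j)}+J_j\,\big|\,\omega^+\big]=0,$$
with $J_1=0$, $J_2=(\ell^{*(1)})^2$ and $J_3=3\ell^{*(1)}\ell^{*(2)}+(\ell^{*(1)})^3$. Multiply by $g^{(j)}(\omega^+)$ and average. Since $\omega^-$ and $\omega^+$ have the same law,
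$$\tfrac12\tilde{\mathbb E}\big(\nabla g^{(j)}\big)^2=\tilde{\mathbb E}\big[g^{(j)}(\omega^+)\,(\ell^{(j)}+J_j)\big].\tag{20}$$

For $j=1$, we have $\tilde{\mathbb E}[\ell^{(1)}|\omega^-]=0$. We may therefore replace $g^{(1)}(\omega^+)$ by $\nabla g^{(1)}$ on the right, and Cauchy–Schwarz gives $\|\nabla g^{(1)}\|\le C$.

For $j=2$ and then $j=3$, the earlier derivatives of $\ell^*$ have bounded norm, and hence are bounded pointwise. Thus $\mathbb E|\ell^{(j)}+J_j|\le C\kappa$. As $\mathbb Eg^{(j)}=0$, Lemma 1 and (20) give $\|\nabla g^{(j)}\|^2\le C\|\nabla g^{(j)}\|$.

By Lemma 1, the first three derivatives of $g$ are therefore uniformly bounded. So are those of $L$, $\alpha$, $\zeta$, $\ln\epsilon_u$ and $\beta(\epsilon_u)$. The same holds for $T_uH(\epsilon_u)=\kappa e^{g(u)}H(\epsilon_u)/\epsilon_u$, since $H(\epsilon)/\epsilon-\ln(1/\epsilon)$ is analytic at $0$. After division by $\Lambda$, the denominator in (14) is $e^\tau+\zeta/\Lambda\ge c$. This proves the claim.

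Now let $z$ be a minimizer that satisfies (19), and let $n$ be a unit direction. For small fixed $\delta$, Eq. (15), Lemma 4 and Taylor's formula give
$$c\delta^2-o(1)\le\mathcal F(z+\delta n)-\mathcal F(z)\le\tfrac12\delta^2\,\partial_n^2\mathcal F(z)+C\delta^3.$$
Choosing $\delta$ small, and then $m$ large, gives $\partial_n^2\mathcal F(z)\ge c$.

By the bound on third derivatives, $z$ is then the only minimizer within a fixed distance of itself. All minimizers that satisfy (19) lie within $o(1)$ of $z$, so they coincide with it. For a fair coin, the mirror image of $z$ is the only other minimizer. ∎

### 4.7 Fair coin: proof of Theorem 3

We use the following standard facts [14, Ch. 17]. A centered additive functional of a finite irreducible Markov chain obeys the central limit theorem. If its asymptotic variance is positive, it also obeys the law of the iterated logarithm, and it converges to Brownian motion under diffusive scaling.

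Let $q^+$ and $q^-$ be the limiting beliefs that favor heads and tails. They have equal entropy rates, so the logarithm of the ratio of their posterior densities is
$$S_N=\sum_\omega n_\omega\,\vartheta(\omega),\qquad \vartheta(wx)=\ln\frac{q^+(x|w)}{q^-(x|w)}.$$

We first compare $S_N$ with the posterior odds. In this comparison $m$ and $\lambda$ are fixed, and constants may depend on them. Edges more than $m$ steps apart are independent, so Hoeffding's inequality gives $n_\omega-N\mu(\omega)=O(\sqrt{N\ln N})$ almost surely. Since the Hessians are positive definite, in small balls around $q^\pm$ we have
$$\ln\frac{\hat P_N(q)}{\hat P_N(q^\pm)}\le-cN|q-q^\pm|^2+C\sqrt{N\ln N}\,|q-q^\pm|\le C\ln N.$$
The same logarithm is at least $-C$ within distance $1/N$ of $q^\pm$. Outside the two balls, the density is exponentially smaller than at either center. The posterior log-odds in favor of heads are therefore
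$$S_N+O(\ln N)\quad\text{almost surely}.\tag{21}$$

We return to constants that do not depend on $m$ or $\lambda$. With $\epsilon=q^+(0|1^m)$, write
$$\vartheta=\ln(1/\epsilon)\,\big(\mathbf 1_{0^m1}-\mathbf 1_{1^m0}\big)+\vartheta'.$$
Both terms have mean zero, by symmetry. By (19), $\|\vartheta'\|\le C$. Independence at lags greater than $m$ then bounds the asymptotic variance of the sum of $\vartheta'$ by $C(2m+1)\kappa$.

The words $0^m1$ and $1^m0$ each have probability $\kappa$. Neither overlaps itself, and they overlap each other only at lag $m$, with probability $2\kappa^2$ in each order. The asymptotic variance of $n_{0^m1}-n_{1^m0}$ is thus $2\kappa-8\kappa^2$. As $\ln(1/\epsilon)\ge cm$, the first term of $\vartheta$ has asymptotic variance at least $cm^2\kappa$.

Consequently, for large $m$, the pair $(S_N,\,n_{0^m1}-n_{1^m0})/\sqrt N$ converges to a centered Gaussian pair with positive variances and correlation $1-O(1/m)$. The signs of such a pair differ with probability $O(m^{-1/2})$. With (21), this proves (ii).

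By the law of the iterated logarithm, $S_N>\sqrt N$ and $S_N<-\sqrt N$ both occur infinitely often. By (21), the posterior accumulates at the point masses on both $q^+$ and $q^-$, so it does not converge.

Finally, the error in (21) vanishes under diffusive scaling. Brownian motion spends zero time at the origin, so the fraction of time with positive log-odds converges in law to the fraction of $[0,1]$ on which Brownian motion is positive. By Lévy's theorem [15], this fraction has density $1/(\pi\sqrt{x(1-x)})$ on $(0,1)$. This proves (i). ∎
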